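# A SHORT CONVERGENCE PROOF FOR ε-SUBGRADIENT DESCENT WITH CLOSED CONVEX COST FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The ε-subgradient method of Bertsekas and Mitter [1,2] minimizes a convex function which may be nondifferentiable and may take the value $+\infty$. Let $f:R^d\to(-\infty,\infty]$ be convex, lower semicontinuous and finite somewhere. For $\varepsilon>0$ and $f(x)<\infty$, write

$$\partial_\varepsilon f(x)=\{x^*\mid f(z)\ge f(x)-\varepsilon+\langle x^*,z-x\rangle\ \text{ for all } z\in R^d\}. \tag{1}$$

The method moves in a direction whose inner products with this set have a negative supremum, and it lowers $\varepsilon$ when the set contains the origin. The main theorem of [1], Proposition 4 there, shows that if $f$ is bounded below, then the costs tend to the infimum with a two-sided error estimate. If the set of minimizers is also nonempty and bounded, the iterates approach it. Related methods are studied in [3,4].

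The proof in [1] is brief because it imports its two substantial steps from Rockafellar [5]. The existence of a step that lowers the cost by more than $\varepsilon$ comes from the formula

$$\sup_{x^*\in\partial_\varepsilon f(x)}\langle x^*,y\rangle=\inf_{\lambda>0}\frac{f(x+\lambda y)-f(x)+\varepsilon}{\lambda}. \tag{2}$$

In [5] this formula rests on conjugate duality, the support function of a level set, and a closedness theorem for positively homogeneous functions. Later treatments are in [6,7,8]. The convergence of the iterates comes from the theory of recession directions, through Cor. 8.7.1 of [5] and Th. 27.2 with its two corollaries.

Our purpose is to prove the whole theorem, under its original assumptions, with none of these results. Section 2 replaces (2) by three substitutions in a single inequality, which also give an explicit interval for the step size. Section 3 proves the theorem. The only tools are compactness and the vector of least norm in a closed convex set.

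The simplification comes mainly from separating the epigraph from a suitably chosen *bounded segment*. Separating it from the single point $(x,f(x)-\varepsilon)$ is the standard proof that (1) is nonempty [9], and our argument extends that proof. Placing an affine function between a convex and a concave function is the idea of the sandwich theorems, whose link with mean value inequalities is developed in [10,11]. Jules and Lassonde [12] use a compact segment, together with Ekeland's principle, to estimate directional derivatives by subgradients. In Section 3, the bookkeeping for the costs is that of [1] written out in full, and the compactness argument for the iterates is of a familiar kind.

## 2. Descent Directions for a Closed Convex Cost Function

Every nonempty closed convex set $C$ in a Euclidean space contains a vector $v$ of least norm. For $c\in C$ and $0<t\le1$ we have $\|v+t(c-v)\|^2\ge\|v\|^2$. Expanding, dividing by $t$ and letting $t\to0$ gives the classical inequality

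$$\langle v,c\rangle\ge\|v\|^2\qquad\text{for all } c\in C. \tag{3}$$

Its right side is positive when $0\notin C$.

**Proposition 1:** Let $f:R^d\to(-\infty,\infty]$ be convex and lower semicontinuous, let $f(x)<\infty$, and let $\varepsilon>0$. Suppose that

$$\langle x^*,y\rangle\le-2\varepsilon\qquad\text{for all } x^*\in\partial_\varepsilon f(x).$$

Then $f(x+ty)\le f(x)-(1+t)\varepsilon$ for some $t\in(0,1]$.

**Proof:** Consider the epigraph $E=\{(z,w)\in R^d\times R\mid w\ge f(z)\}$ and the segment

$$L=\{(x+ty,\ f(x)-(1+t)\varepsilon)\mid 0\le t\le1\}.$$

The point with $t=0$ is outside $E$, so it suffices to show that $L$ meets $E$.

Suppose that it does not. The nonempty convex set $E-L$ then omits the origin, and it is closed because $E$ is closed and $L$ is compact. By (3) there is a vector $(-x^*,\beta)\in R^d\times R$ such that

$$\beta\,[f(z)-f(x)+(1+t)\varepsilon]>\langle x^*,z-x-ty\rangle \tag{4}$$

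whenever $f(z)<\infty$ and $0\le t\le 1$. We make three substitutions in (4).

- Taking $z=x$ and $t=0$ gives $\beta>0$. Rescale $(x^*,\beta)$ so that $\beta=1$.
- Taking $t=0$ and arbitrary $z$ gives $x^*\in\partial_\varepsilon f(x)$.
- Taking $z=x$ and $t=1$ gives $\langle x^*,y\rangle>-2\varepsilon$.

The last two conclusions contradict the hypothesis. Q.E.D.

In particular, $\partial_\varepsilon f(x)$ is nonempty, since otherwise $y=0$ would satisfy the hypothesis but not the conclusion. By (1), it is also closed and convex.

The closest earlier argument we know is the geometric proof of (2), in which $E$ is separated from a half-line starting at $(x,f(x)-\varepsilon)$. We recall that idea from the textbook literature; compare [7,8]. The difference of $E$ and a half-line need not be closed. For example, with $f(z)=e^{-z}$, $x=0$, $\varepsilon=1$ and the half-line $\{(\lambda,0)\mid\lambda\ge0\}$, it is an open half-plane. For an extended real valued function, that route therefore needs a further argument, such as a comparison of recession directions, to secure a nonvertical separating hyperplane. With the segment $L$, closedness is automatic. Nothing needed is lost by truncating, because the far end of $L$ already forces the required inequality on the slope $x^*$.

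## 3. Convergence of the Descent Algorithm

Assume now also that $\mu=\inf_z f(z)>-\infty$. Setting $x^*=0$ in (1) shows that

$$0\in\partial_\varepsilon f(x)\iff f(x)-\mu\le\varepsilon. \tag{5}$$

The algorithm of [1] starts from a point $x_0$ with $f(x_0)<\infty$, a tolerance $\varepsilon_0>0$ and a factor $a\in(0,1)$. It stops if $x_n$ is a minimizer. Otherwise iteration $n$ has three steps.

1) Put $\varepsilon_{n+1}=a^k\varepsilon_n$, where $k\ge0$ is the least integer with $0\notin\partial_{a^k\varepsilon_n}f(x_n)$.

2) Choose any $y_n$ such that
$$s_n=-\sup\{\langle x^*,y_n\rangle\mid x^*\in\partial_{\varepsilon_{n+1}}f(x_n)\}>0.$$

3) Put $x_{n+1}=x_n+\lambda_ny_n$, with any $\lambda_n>0$ such that $f(x_n)-f(x_{n+1})>\varepsilon_{n+1}$. Alternatively, let $\lambda_n$ minimize $f(x_n+\lambda y_n)$ over $\lambda\ge0$, if a minimizer exists.

The next statement is Proposition 4 of [1], together with the assertion that the algorithm is well defined.

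**Proposition 2:** Let $f:R^d\to(-\infty,\infty]$ be convex, lower semicontinuous, finite somewhere and bounded below. Whenever $x_n$ is not a minimizer, steps 1) and 2) can be carried out, and step 3) can be carried out for every direction allowed in step 2). Unless the algorithm stops at a minimizer, it satisfies:

a) $f(x_n)\to\mu$.

b) $f(x_n)-f(x_{n+1})>\varepsilon_{n+1}>0$ for every $n$.

c) $(a^{-1}-1)\varepsilon_n\ge f(x_n)-\mu>\varepsilon_{n+1}$ whenever $\varepsilon_n<\varepsilon_0$.

If moreover $M=\{z\mid f(z)=\mu\}$ is nonempty and bounded, then:

d) The sequence $\{x_n\}$ has a cluster point, and all its cluster points lie in $M$.

e) For each $r>0$, we have $x_n\in M+rB$ for all large $n$, where $B$ is the closed unit ball.

f) If $M=\{\bar x\}$, then $x_n\to\bar x$.

**Proof:** Write $g_n=f(x_n)-\mu$.

*The steps exist.* If $g_n>0$, then (5) shows that the integer $k$ exists. By (3), the negative of the vector of least norm in $\partial_{\varepsilon_{n+1}}f(x_n)$ is allowed in step 2). For any allowed $y_n$, the number $s_n$ is finite because that set is nonempty. Proposition 1, applied to $y=(2\varepsilon_{n+1}/s_n)y_n$, gives a step size

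$$0<\lambda\le 2\varepsilon_{n+1}/s_n \tag{6}$$

which lowers the cost by more than $\varepsilon_{n+1}$. A minimizing step size does at least as well. Hence step 3) is possible, and b) holds under either rule.

*The costs converge.* Step 1) and (5) give $g_n>\varepsilon_{n+1}$. If $\varepsilon_n<\varepsilon_0$, let $m<n$ be the last iteration before $n$ that lowered the tolerance. Then $\varepsilon_{m+1}=\varepsilon_n$, and the value $\varepsilon_n/a$ was rejected at $x_m$. Thus $g_m\le\varepsilon_n/a$ by (5), and b) gives

$$g_n\le g_{m+1}<g_m-\varepsilon_n\le(a^{-1}-1)\varepsilon_n.$$

This proves c). Summing b) gives $\sum_{n\ge1}\varepsilon_n\le g_0$. So $\varepsilon_n\to0$, and c) yields a).

*The iterates approach $M$.* By lower semicontinuity $M$ is closed, and hence compact. Fix $\bar x\in M$ and $r>0$. The set $S=\{w\mid\operatorname{dist}(w,M)=r\}$ is compact and disjoint from $M$. Lower semicontinuity therefore gives a $\delta>0$ with $f\ge\mu+\delta$ on $S$.

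If $z\notin M+rB$, the segment from $\bar x$ to $z$ crosses $S$ at a point $w=(1-t)\bar x+tz$ with $0<t<1$. By convexity,

$$\delta\le f(w)-\mu\le t\,[f(z)-\mu]\le f(z)-\mu. \tag{7}$$

Hence $x_n\in M+rB$ as soon as $g_n<\delta$, and a) gives e). By e) the sequence is bounded, and its cluster points are at distance zero from the closed set $M$. This is d). Finally, f) is e) for a one-point set. Q.E.D.

Inequality (7) also proves the remark in [1] that a minimizing step size exists when $M$ is nonempty and bounded. Indeed, $t\|z-\bar x\|=\|w-\bar x\|\le r+\operatorname{diam}M$, so

$$\|z-\bar x\|\le\frac{r+\operatorname{diam}M}{\delta}\,[f(z)-\mu]\qquad\text{for all } z\notin M+rB.$$

The level sets of $f$ are therefore compact, and $f$ attains its minimum on every closed half-line starting at $x_n$.

Finally, (6) confines the search for an acceptable step to an interval known in advance. When $-y_n$ is the vector of least norm in $\partial_{\varepsilon_{n+1}}f(x_n)$, (3) gives $s_n=\|y_n\|^2$. The interval is then $(0,\,2\varepsilon_{n+1}/\|y_n\|^2]$.
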